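# On the breakdown of the diffusion limit for pseudo-marginal random walk Metropolis algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed level of noise in the estimated log-target, one coordinate of the pseudo-marginal random walk Metropolis algorithm converges to a Langevin diffusion as the dimension $d$ grows. We ask how fast the noise may grow with $d$ before this description fails, and what replaces it. For product targets and Gaussian noise of variance $\sigma^2$ we find two thresholds.

The first is $\sigma^2=4\log d$. Below it the diffusion limit holds, and in a window of width $\sqrt{\log d}$ the stationary chain either freezes or diffuses faster than predicted. When $\sigma^2\sim\kappa\log d$ with $\kappa>4$, a chain started from a fresh estimate converges to a Langevin diffusion run by an independent inverse stable subordinator of index $4/(2+\sqrt\kappa)$. The optimal scaling is then no longer insensitive to the noise.

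The second threshold is $\sigma^2\asymp d$. Below it the accepted moves still trace out the Langevin diffusion. At it they converge to a McKean–Vlasov diffusion whose temperature is set by the retained noise, and above it they converge to Brownian motion.

## 1. Introduction

A Metropolis–Hastings algorithm keeps its target distribution when evaluations of the target density are replaced by nonnegative unbiased estimates [2, 4]. The price of this *pseudo-marginal* construction is a tendency to stick: after a large overestimate, the chain rejects for a long time.

Sherlock, Thiery, Roberts and Rosenthal [21] showed that in high dimension the sticky patches average out. Extending [16], they proved that one coordinate of the pseudo-marginal random walk Metropolis (PsMRWM) converges to a Langevin diffusion, in which the noise affects only the speed. Their proof uses a separation of time scales: the noise is renewed in $O(1)$ iterations, whereas the position needs order $d$. The noise variance $\sigma^2$ is therefore held fixed.

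For a fixed number of particles, however, $\sigma^2$ usually grows with the size of the problem. Moreover, one conclusion of [21], that the optimal scaling tends to $2\sqrt2$, comes from letting $\sigma\to\infty$ after $d\to\infty$. This article asks *how much noise the diffusion limit can absorb in dimension $d$, and what the algorithm does beyond that point.*

We split the chain into its sequence of accepted moves and the clock that records when they occur. These two parts break down at very different levels of noise. The clock ceases to be deterministic at $\sigma^2=4\log d$ (Theorem 1), and beyond that level it becomes a stable subordinator (Theorem 2). In this regime the optimal scaling leaves every bounded range (Corollary 1). The accepted moves keep their Langevin limit as long as $\sigma^2=o(d)$, and we identify their limit in the remaining cases (Theorem 3).

### 1.1. The PsMRWM

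Let $\pi^{(d)}=e^{L}$ be a density on $\mathbb R^d$ and put $F(u)=1\wedge e^u$. The state of the algorithm is a pair $(\mathbf X_n,W_n)$, where $W_n$ is the error in the retained estimate of $L(\mathbf X_n)$. From $(\mathbf x,w)$ it proposes $(\mathbf x+\lambda\mathbf Z,W^*)$, where $\mathbf Z\sim \mathrm N(\mathbf 0,\mathbf I_d)$ and $W^*$ is independent with density $g$. The proposal is accepted with probability

$$F\big(\Omega(\mathbf x,\mathbf Z)+W^*-w\big),\qquad \Omega(\mathbf x,\mathbf z):=L(\mathbf x+\lambda\mathbf z)-L(\mathbf x).$$

When $\mathbb E e^{W^*}=1$, the chain is reversible with respect to the density $\pi^{(d)}(\mathbf x)e^wg(w)$.

### 1.2. Previous related literature

The diffusion limits of [20, 21] keep the noise distribution fixed, and the large-sample limit of [17] keeps the dimension fixed and the noise of order one. Within the regime of [21], Sherlock [18] proved that the optimal scaling lies between $2.38$ and $2\sqrt2$ for every log-concave noise density. Bounds valid for each $\sigma$ are given in [1, 12, 19]. For example, [19] bounds the asymptotic variance by a multiple of $e^{\sigma^2}$ divided by the spectral gap of the exact algorithm. These bounds do not identify a limiting process, and we know of no earlier scaling limit in which $\sigma$ and $d$ grow together.

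The noise on its own resembles an independence sampler. For that algorithm with lognormal weights, Brown [9] finds a Gaussian convergence profile at $\exp(\sigma^2/2+z\sigma)$ iterations; see also [5, 11] for independent sums. The factor $\Phi(z)$ in Theorem 1 has the same origin.

In physics, the independence sampler with exponentially distributed log-weights is the step model [3, 7]. Cammarota and Marinari [10] give heuristic and numerical evidence that it ages with the exponent written below as $2-1/\theta$, for $1/2<\theta<1$. In Theorem 2 the value of $\theta$ is selected by the ratio of $\sigma^2$ to $\log d$.

Diffusions run by inverse stable subordinators are known limits of trap models [6]. Our blocking argument is in the spirit of [8], and the constant in Theorem 2 has the form found by Goldie [13]. Jump chains were used for pseudo-marginal algorithms in [12]. A different McKean–Vlasov limit, for the exact algorithm started away from its target, is obtained in [15]. Comparison with independent copies of a limit is standard for such results [22].

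### 1.3. Notation

Vectors are bold, and $\|\cdot\|_q$ is the $L^q$ norm of the Euclidean length. The standard Gaussian distribution function is $\Phi$. Limits are taken as $d\to\infty$ unless stated otherwise, and $\Rightarrow$ denotes weak convergence in the Skorokhod space on $[0,\infty)$. Positive constants $c,C$ do not depend on $d$ and may change from line to line.

## 2. Studying the algorithm with large noise in high dimensions

### 2.1. Target, proposal and noise

**Assumption 1.** The target is $\pi^{(d)}(\mathbf x)=\prod_{i=1}^d f(x_i)$, where $A=\log f$ is $C^3$ with bounded second and third derivatives.

Put $K=\sup|A''|$. Integrating $f(x+t)\ge f(x)e^{tA'(x)-Kt^2/2}$ over $x$ shows that $A'(X)$ is sub-Gaussian for $X\sim f$. We choose the unit of length so that $\mathbb E A'(X)^2=-\mathbb EA''(X)=1$, and take $\lambda=\ell/\sqrt d$ with $\ell>0$ fixed.

**Assumption 2.** The density $g$ is that of $\mathrm N(-\sigma^2/2,\sigma^2)$, where $\sigma=\sigma_d\to\infty$.

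We always take $\mathbf X_0\sim\pi^{(d)}$, independent of $W_0$. The *stationary start* has $W_0\sim e^wg(w)\,dw=\mathrm N(\sigma^2/2,\sigma^2)$. The *fresh start* has $W_0\sim g$, as happens when one runs the estimator once at $\mathbf X_0$.

Let $V$ be the stationary Langevin diffusion

$$dV=\tfrac12A'(V)\,dt+dB,\qquad V(0)\sim f,$$

and put

$$\alpha_d:=2\Phi\Big(-\tfrac12\sqrt{\ell^2+2\sigma^2}\Big)\sim\frac{2}{\sigma\sqrt\pi}\,e^{-\ell^2/8-\sigma^2/4}.\tag{2.1}$$

For fixed $\sigma$, [21] shows that $\alpha_d$ is the limiting acceptance rate and that

$$V^{(d)}(t):=X_{\lfloor td/\alpha_d\rfloor,1}$$

converges to $V(\ell^2t)$.

### 2.2. The threshold for the diffusion limit

A stationary chain typically waits about $e^{\sigma^2/2}$ iterations for its first move, while one unit of diffusion time takes about $de^{\sigma^2/4}$ iterations. The next theorem shows that this is the only obstruction to the diffusion limit.

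**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$z_d:=\frac{\log d-\sigma^2/4}{\sigma}\to z\in[-\infty,\infty].$$

1. *Under the stationary start, $V^{(d)}(t)\Rightarrow V\big(\chi\ell^2t/\Phi(z)\big)$, where $\chi$ is a Bernoulli variable with mean $\Phi(z)$, independent of $V$. For $z=-\infty$ the limit is the constant path $V(0)$.*
2. *Under the fresh start, if $z>-\infty$, then $V^{(d)}(t)\Rightarrow V\big(\ell^2t/\Phi(z)\big)$.*

Passing to subsequences shows that the stationary chain obeys the diffusion limit of [21] if and only if $z_d\to+\infty$. The critical window is $\sigma^2=4\log d-8z\sqrt{\log d}$. Throughout this window the mean of the random speed is still $\ell^2$, so the mean speed gives no sign of the transition.

### 2.3. The limit beyond the threshold

Let $N_n$ be the number of acceptances in the first $n$ iterations. For $\kappa>4$ define

$$\theta=\frac12+\frac1{\sqrt\kappa},\qquad \beta=2-\frac1\theta=\frac4{2+\sqrt\kappa},\qquad c_\ell(\theta)=\frac{e^{-\ell^2\theta(1-\theta)/2}}{\theta(1-\theta)}.\tag{2.2}$$

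Let $E,E',E_0,E_1,\dots$ be standard exponential variables and $\xi$ a standard Gaussian variable, all independent. Let $(S_j)$ be an independent random walk from $0$ with steps distributed as

$$\frac{E}{\theta}-\frac{E'}{1-\theta}+\ell\xi-\ell^2\big(\theta-\tfrac12\big).\tag{2.3}$$

The drift is negative, so $R=\sum_{j\ge1}E_je^{\theta S_j}$ is finite almost surely. Set

$$\Psi=\frac{\sqrt\kappa\,\Gamma(1-\beta)}{8\sqrt\pi}\,e^{\ell^2/8}\,c_\ell(\theta)^{1-\beta}\;\mathbb E\big[(E_0+R)^\beta-R^\beta\big].\tag{2.4}$$

The variable in brackets lies in $(0,E_0^\beta]$, so $0<\Psi<\infty$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\sigma^2/\log d\to\kappa\in(4,\infty)$, and put*

$$n_d=\sqrt{2\pi}\,\sigma\exp\Big\{\tfrac12\big(\sigma/2+\sqrt{\log(d/\sigma)}\big)^2\Big\}=d^{(2+\sqrt\kappa)^2/8+o(1)}.$$

*Under the fresh start,*

$$\big(X_{\lfloor tn_d\rfloor,1},\;N_{\lfloor tn_d\rfloor}/d\big)\Rightarrow\big(V(\ell^2\mathcal E_t/\Psi),\;\mathcal E_t/\Psi\big),$$

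*where $\mathcal E$ is independent of $V$ and is the inverse of the subordinator with Laplace exponent $u^\beta$.*

**Remarks.** (1) We have $d/\alpha_d=n_d\,d^{(\sqrt\kappa-2)^2/8+o(1)}$. The freshly started chain therefore moves faster, by a power of $d$, than (2.1) predicts, while the stationary chain does not move at all. The observed acceptance rate exceeds $\alpha_d$ by the same power, and after normalisation it remains random.

(2) The limit has marginal $f$ at every time, but it ages. By the arcsine law for stable subordinators, it is constant on $[s,t]$ with probability

$$\frac{\sin\pi\beta}{\pi}\int_0^{s/t}u^{\beta-1}(1-u)^{-\beta}\,du.$$

### 2.4. The accepted moves

Let $T_k$ be the iteration of the $k$th acceptance, with $T_0=0$, and let $(\mathbf Y_k,U_k)=(\mathbf X_{T_k},W_{T_k})$ be the jump chain. For a continuous function $\theta:[0,\infty)\to[0,1]$, define

$$dV^\theta=\ell^2\theta(t)A'(V^\theta)\,dt+\ell\,dB,\qquad V^\theta(0)\sim f,\tag{2.5}$$

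$$G^\theta(t)=\ell^2\,\mathbb E\big[\theta(t)A'(V^\theta(t))^2+\tfrac12A''(V^\theta(t))\big].$$

At time $t$, equation (2.5) is the Langevin equation for the tempered target $f^{2\theta(t)}$, and $G^\theta(t)$ is the mean rate of change of the log-target.

**Proposition 1.** *For each $\tau\in(0,\infty)$ there is a unique continuous function $\theta$, with $\theta(0)=0$ and $0<\theta(t)<1$ for $t>0$, such that*

$$\tau\,\theta'(t)=\frac1{\theta(t)}-\frac1{1-\theta(t)}-G^\theta(t),\qquad t>0.\tag{2.6}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\sigma^2/d\to\tau\in[0,\infty]$. Under the fresh start, $Y_{\lfloor td\rfloor,1}\Rightarrow V^\theta(t)$, where $\theta$ is as follows.*

1. *If $\tau=0$, then $\theta\equiv1/2$ and the limit has the law of $V(\ell^2t)$. This also holds under the stationary start.*
2. *If $0<\tau<\infty$, then $\theta$ solves (2.6).*
3. *If $\tau=\infty$, then $\theta\equiv0$ and the limit is $V^\theta(0)+\ell B(t)$.*

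*In each case, any weakly convergent sequence of functionals of $(U_k,T_k)_{k\ge0}$ converges jointly with this process, and the two limits are independent.*

In case 2, $\theta(t)$ tracks $1/2+U_{\lfloor td\rfloor}/\sigma^2$. The noise acts as a heat bath of capacity $\tau$ that starts at infinite temperature. The position therefore leaves equilibrium even though it starts from an exact sample. In particular, the accepted moves have the usual Langevin limit if and only if $\sigma^2=o(d)$.

## 3. Optimising the scaling beyond the threshold

Below the threshold, (2.1) makes the speed per iteration asymptotically proportional to $\ell^2e^{-\ell^2/8}$. This is largest at $\ell=2\sqrt2$, in agreement with [18, 21]. In Theorem 2 neither $n_d$ nor $\beta$ depends on $\ell$, so scalings are compared through

$$J_\kappa(\ell):=\ell^2/\Psi.$$

**Corollary 1.** *As $\kappa\to\infty$, uniformly for bounded $\ell$,*

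$$J_\kappa(\ell)\sim\sqrt{\pi\kappa}\;\frac{\ell^2}{8+\ell^2}.$$

*Hence, for each $\ell_0$ and all sufficiently large $\kappa$, no scaling $\ell\le\ell_0$ is optimal. In the limit, $\ell=2\sqrt2$ attains at most half of the best speed.*

*Proof.* The function

$$\Lambda(x)=\mathbb E\int_{\log R}^{\log(E_0+R)}e^{xy}\,dy$$

is log-convex. It satisfies $\Lambda(1)=1$, and the expectation in (2.4) equals $\beta\Lambda(\beta)$.

The variable $\log(E_0+R)$ is integrable, because $E_0+R\ge E_0$ and $\mathbb Ee^{x\theta S_1}<1$ for small $x>0$. Since $e^{-\theta S_1}R$ has the law of $E_0+R$,

$$\Lambda(0)=-\theta\,\mathbb ES_1=\theta(2\theta-1)\Big\{\frac1{\theta(1-\theta)}+\frac{\ell^2}2\Big\}\sim\frac{8+\ell^2}{2\sqrt\kappa}.$$

Also $\Lambda(-1/2)\le2\,\mathbb E[E_1^{-1/2}]\,\mathbb E[e^{-\theta S_1/2}]$, which is bounded for $\theta\le3/5$ and bounded $\ell$. Log-convexity gives

$$\Lambda(0)^{1+2\beta}\Lambda(-1/2)^{-2\beta}\le\Lambda(\beta)\le\Lambda(0)^{1-\beta}.$$

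As $\beta\sim4/\sqrt\kappa$, it follows that $\Lambda(\beta)\sim\Lambda(0)$. Finally $e^{\ell^2/8}c_\ell(\theta)^{1-\beta}\to4$, so $\Psi\sim(8+\ell^2)/\sqrt{\pi\kappa}$. The remaining claims hold because $\ell^2/(8+\ell^2)$ increases strictly to $1$. ∎

## 4. Proofs of results

We prove Theorem 3 before Theorems 1 and 2, which use its first case. Lemmas 1–5 are proved in the Appendix.

### 4.1. The noise at an accepted move

For $l\in\{0,\ell\}$ put

$$F_l(b)=\mathbb EF(b+l\xi-l^2/2),\qquad a_l(w)=\int g(w+b)F_l(b)\,db,\qquad\vartheta_l=-(\log a_l)'.$$

Let $Q_l(w,\cdot)$ be the law of $w+b$, where the step $b$ has density

$$\frac{g(w+b)F_l(b)}{a_l(w)}=\frac{g(w)}{a_l(w)}\exp\Big\{-\Big(\frac12+\frac w{\sigma^2}\Big)b-\frac{b^2}{2\sigma^2}\Big\}F_l(b).\tag{4.1}$$

Write $M_l(w)$ and $v_l(w)$ for the mean and variance of $Q_l(w,\cdot)$, and put $m(\theta)=1/\theta-1/(1-\theta)$.

**Lemma 1.** *Let $\sigma^2\ge2$.*

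1. *As $w$ increases, $w+b$ increases stochastically and $b$ decreases stochastically. The law $Q_l(-w,\cdot)$ is the reflection of $Q_l(w,\cdot)$, and $\|Q_l(w,\cdot)-Q_l(w',\cdot)\|_{\rm TV}\le|w-w'|$.*
2. *We have $\vartheta_l=\frac12+M_l/\sigma^2\in[0,1]$, $\;M_l'=1-v_l/\sigma^2$ and $1\le v_l\le\sigma^2$. In particular, $0\le M_l'\le1-\sigma^{-2}$ and $0\le\vartheta_l'\le\sigma^{-2}$.*
3. *Suppose that $\sigma\to\infty$ and $\frac12+w/\sigma^2\to\theta\in(0,1)$. Then $a_l(w)/g(w)\to c_l(\theta)$, and $b$ converges in total variation and in all moments to (2.3) with $\ell$ replaced by $l$. Moreover $\mathbb Ee^{xb}\to c_l(\theta-x)/c_l(\theta)$ for $\theta-1<x<\theta$. In particular, $M_0(w)-w\to m(\theta)$.*

By compactness, the convergence of moments in part 3 is uniform over $\theta$ in compact subsets of $(0,1)$.

### 4.2. Proof of Proposition 1

Fix a horizon $t_0$. For a continuous function $G$, consider $\tau y'=m(y)-G$. Solutions started in $(0,1)$ remain there, because $m(0+)=\infty$ and $m(1-)=-\infty$. Since $m$ is decreasing, solutions with inputs $G$ and $\tilde G$ satisfy

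$$|y(t)-\tilde y(t)|\le|y(0)-\tilde y(0)|+\tau^{-1}\int_0^t|G-\tilde G|.\tag{4.2}$$

They therefore converge uniformly as $y(0)\downarrow0$. We have $\tau y'\ge1$ when $y$ is near $0$ and $\tau y'\le-1$ when $y$ is near $1$. So the limit lies in $(0,1)$ and solves the equation for $t>0$. By continuity, (4.2) extends to solutions started from $0$, which are thus unique.

For continuous $\theta:[0,t_0]\to[0,1]$, the function $G^\theta$ is continuous and the moments of $A'(V^\theta(t))$ are bounded uniformly in $\theta$. Driving two solutions of (2.5) by the same Brownian motion gives

$$|G^\theta(t)-G^{\tilde\theta}(t)|\le C\sup_{s\le t}|\theta(s)-\tilde\theta(s)|.$$

Now map $\theta$ to the solution $y$ with input $G^\theta$ and $y(0)=0$. By (4.2), the $n$th iterate of this map has Lipschitz constant at most $(Ct_0/\tau)^n/n!$ in the supremum norm. It therefore has a unique fixed point. ∎

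### 4.3. Proof of Theorem 3

Given $(\mathbf Y_k,U_k)=(\mathbf x,w)$, the next state of the jump chain can be drawn in two stages. First draw $\mathbf Z$ with density proportional to

$$e^{-|\mathbf z|^2/2}\,a_0\big(w-\Omega(\mathbf x,\mathbf z)\big)\tag{4.3}$$

and set $\mathbf Y_{k+1}=\mathbf x+\lambda\mathbf Z$. Then draw $U_{k+1}$ from $Q_0(w-\Omega(\mathbf x,\mathbf Z),\cdot)$.

The next lemma says that the first stage is nearly a Langevin step, whatever the value of $w$. Put $\rho=\rho(\mathbf x)=\lambda|\nabla L(\mathbf x)|$ and $\delta=\sigma^{-2}+d^{-1/2}$.

**Lemma 2.** *For large $d$, a variable $\mathbf Z$ with density (4.3) can be coupled with $\boldsymbol\xi\sim \mathrm N(\mathbf 0,\mathbf I_d)$ so that, for all $q\ge1$ and uniformly in $(\mathbf x,w)$,*

$$\|\mathbf Z-\boldsymbol\xi\|_q\le C_q(1+\rho),\qquad\|\Omega(\mathbf x,\mathbf Z)\|_q\le C_q(1+\rho)^2,$$

$$\|\mathbf Z-\boldsymbol\xi-\vartheta_0(w)\lambda\nabla L(\mathbf x)\|_q\le C_q(1+\rho)^3\delta,$$

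$$\big|\mathbb E\,\Omega(\mathbf x,\mathbf Z)-\vartheta_0(w)\rho^2-\tfrac12\lambda^2\Delta L(\mathbf x)\big|\le C(1+\rho)^4\delta.$$

Use this coupling at every step, with variables $\mathbf Z_k,\boldsymbol\xi_k$, and let $\mathcal F_k$ be the history before they are drawn. The $\boldsymbol\xi_k$ are then i.i.d. and independent of the initial state. Write

$$\Omega_k=\Omega(\mathbf Y_k,\mathbf Z_k),\qquad\rho_k=\rho(\mathbf Y_k),\qquad\theta_k=\theta(k/d),$$

where $\theta$ is the function in the theorem. Fix $t_0$. All bounds below are uniform in $k,n\le t_0d$.

#### 4.3.1. Comparison with independent diffusions

Define $\bar{\mathbf Y}_0=\mathbf Y_0$ and

$$\bar{\mathbf Y}_{k+1}=\bar{\mathbf Y}_k+\lambda^2\theta_k\nabla L(\bar{\mathbf Y}_k)+\lambda\boldsymbol\xi_k.$$

Its coordinates are i.i.d. Euler schemes for (2.5). Since

$$\rho_k\le\rho_0+K\lambda^2\Big|\sum_{j<k}\boldsymbol\xi_j\Big|+K\lambda^2\sum_{j<k}|\mathbf Z_j-\boldsymbol\xi_j|,\tag{4.4}$$

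Lemma 2 and Gronwall's inequality give $\|\rho_k\|_q\le C_q$. Hence $\|\Omega_k\|_q\le C_q$, and

$$\mathbf r_k:=\mathbf Z_k-\boldsymbol\xi_k-\vartheta_0(U_k)\lambda\nabla L(\mathbf Y_k)$$

satisfies $\|\mathbf r_k\|_q\le C_q\delta$.

With probability tending to one, the first two terms on the right of (4.4) are bounded by a constant for all $k$. This follows from Doob's inequality in each coordinate and the law of large numbers across coordinates. Also $|\mathbf Z_j-\boldsymbol\xi_j|\le\rho_j+|\mathbf r_j|$. A pathwise application of Gronwall's inequality now gives a constant $C$ such that

$$\mathbb P\big(\max_k\rho_k>C\big)\to0.$$

The same statements hold for $\rho(\bar{\mathbf Y}_k)$. In the expectations below, factors of either quantity may therefore be bounded by $C$, at the cost of an $o(1)$ term.

Put

$$\Upsilon_n=\frac1d\sum_{k<n}\mathbb E\big(\vartheta_0(U_k)-\theta_k\big)^2.$$

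The increment of $\mathbf Y_k-\bar{\mathbf Y}_k$ is $\lambda^2\theta_k\{\nabla L(\mathbf Y_k)-\nabla L(\bar{\mathbf Y}_k)\}+\lambda\mathbf s_k$, where

$$\mathbf s_k=\mathbf r_k+(\vartheta_0(U_k)-\theta_k)\lambda\nabla L(\mathbf Y_k).$$

The Gronwall and Cauchy–Schwarz inequalities, applied in each coordinate, give $\max_{k\le n}|Y_{k,i}-\bar Y_{k,i}|^2\le C\sum_{k<n}s_{k,i}^2$. Therefore

$$\frac1d\sum_{i=1}^d\mathbb E\max_{k\le n}|Y_{k,i}-\bar Y_{k,i}|^2\le C\Upsilon_n+o(1).\tag{4.5}$$

Next we claim that

$$\mathbb E\big|\theta_k\rho_k^2+\tfrac12\lambda^2\Delta L(\mathbf Y_k)-G^\theta(k/d)\big|^2\le C\Upsilon_k+o(1).\tag{4.6}$$

With $\bar{\mathbf Y}_k$ in place of $\mathbf Y_k$, the left side is $o(1)$, by independence of the coordinates and $L^2$ convergence of the Euler scheme. The functions $\rho$ and $\lambda^2\Delta L$ are both $Cd^{-1/2}$-Lipschitz, so (4.6) follows from (4.5).

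It remains to show that $\Upsilon_n\to0$.

#### 4.3.2. Control of the noise when $\tau<\infty$

**Lemma 3.** *If $\sigma^2=O(d)$, then $\sum_{k\le t_0d}\mathbb E\,v_0(U_k-\Omega_k)=o(\sigma^2d)$.*

We compare $U_k$ with a deterministic sequence. If $\tau=0$, then $G^\theta\equiv0$, and we set $w_k=G_k=0$. If $\tau>0$, we avoid the singularity of (2.6) by fixing $\varepsilon\in(0,1)$ and setting

$$w_k=\sigma^2\big\{\theta(\varepsilon+k/d)-\tfrac12\big\},\qquad G_k=G^\theta(\varepsilon+k/d).$$

Below, $\omega(\varepsilon)$ denotes a quantity independent of $d$ that vanishes as $\varepsilon\to0$, and $C$ does not depend on $\varepsilon$. In both cases, Lemma 1 and (2.6) give

$$M_0(w_k-G_k)=w_{k+1}+o(1),\qquad|\vartheta_0(w_k)-\theta_k|\le\omega(\varepsilon)+o(1).\tag{4.7}$$

Let $D_k=U_k-w_k$. The function $M_0$ is $(1-\sigma^{-2})$-Lipschitz. Using $\{(1-p)x+y\}^2\le(1-p)x^2+y^2/p$ with $p=\sigma^{-2}$, we obtain

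$$\mathbb ED_{k+1}^2\le(1-\sigma^{-2})\,\mathbb E(D_k-\Omega_k+G_k)^2+\mathbb E\,v_0(U_k-\Omega_k)+o(\sigma^2).$$

By Lemma 2, (4.6) and (4.7),

$$\mathbb E[\Omega_k\mid\mathcal F_k]-G_k=\{\vartheta_0(U_k)-\vartheta_0(w_k)\}\rho_k^2+\mathcal R_k,\qquad\mathbb E\mathcal R_k^2\le C\Upsilon_k+\omega(\varepsilon)+o(1).$$

The first term on the right has the sign of $D_k$, so it can be discarded when the square is expanded. For the second, use $2|D_k\mathcal R_k|\le D_k^2/(2\sigma^2)+2\sigma^2\mathcal R_k^2$. Since $\mathbb E(\Omega_k-G_k)^2\le C=o(\sigma^2)$, this yields

$$\mathbb ED_{k+1}^2\le\Big(1-\frac1{2\sigma^2}\Big)\mathbb ED_k^2+\sigma^2\{C\Upsilon_k+\omega(\varepsilon)+o(1)\}+\mathbb E\,v_0(U_k-\Omega_k).$$

Sum over $k<n$, divide by $\sigma^2d$ and apply Lemma 3:

$$\frac1{2d}\sum_{k<n}\frac{\mathbb ED_k^2}{\sigma^4}\le\frac{\mathbb ED_0^2}{\sigma^2d}+\frac Cd\sum_{k<n}\Upsilon_k+\omega(\varepsilon)+o(1).$$

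If $\tau=0$, the first term on the right is $(\sigma^2/4+1)/d=o(1)$ under either start. If $\tau>0$, it tends to $\tau\theta(\varepsilon)^2$.

By Lemma 1(2) and (4.7), $|\vartheta_0(U_k)-\theta_k|\le|D_k|/\sigma^2+\omega(\varepsilon)+o(1)$. Hence

$$\Upsilon_n\le\frac Cd\sum_{k<n}\Upsilon_k+\omega(\varepsilon)+o(1).$$

Apply Gronwall's inequality, let $d\to\infty$ and then let $\varepsilon\to0$. This gives $\Upsilon_n\to0$.

#### 4.3.3. Control of the noise when $\tau=\infty$

Let $\varepsilon\in(0,1)$ and $w_*=(\varepsilon-\frac12)\sigma^2$. Write $\mathbb E_w$ for expectation under (4.1) with $l=0$. The two monotonicity statements in Lemma 1(1), used for $w\le w_*$ and $w\ge w_*$ respectively, give

$$\mathbb E_w(w+b-w_*)^+\le(w-w_*)^++\mathbb E_{w_*}b^+.$$

The last term is bounded by Lemma 1(3), and $\mathbb E|\Omega_k|\le C$. Thus $\mathbb E(U_k-w_*)^+\le\sigma+C_\varepsilon k=o(\sigma^2)$. It follows that

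$$\mathbb E\,\vartheta_0(U_k)\le\vartheta_0(w_*)+o(1)=\varepsilon+o(1),$$

and again $\Upsilon_n\to0$.

#### 4.3.4. Conclusion

Let $\varphi$ be a bounded Lipschitz functional of paths on $[0,t_0]$. By (4.5) and the law of large numbers,

$$\frac1d\sum_{i=1}^d\varphi(Y_{\lfloor\cdot\, d\rfloor,i})\to\mathbb E\varphi(V^\theta)\quad\text{in }L^1.$$

Let $\Xi_d$ be uniformly bounded functionals of $(U_k,T_k)_{k\ge0}$. The law of the chain is invariant under permutations of the coordinates, so

$$\mathbb E\big[\Xi_d\,\varphi(Y_{\lfloor\cdot\, d\rfloor,1})\big]=\mathbb E\Big[\Xi_d\,\frac1d\sum_{i=1}^d\varphi(Y_{\lfloor\cdot\, d\rfloor,i})\Big]=\mathbb E[\Xi_d]\;\mathbb E\varphi(V^\theta)+o(1).$$

This proves both the convergence and the independence. ∎

### 4.4. Convergence of the clock

In this section $\sigma^2=O(\log d)$, and either start is allowed. Write $a=a_\ell$ and $Q=Q_\ell$, and let $a(\mathbf x,w)$ be the acceptance probability of the PsMRWM from $(\mathbf x,w)$. The kernel $Q$ is reversible with respect to the probability density

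$$\mu(w)=e^wg(w)a(w)/\alpha_d.$$

Let $(\bar U_k)$ be a Markov chain with kernel $Q$. Put $r=\lceil\log^3d\rceil$ and

$$\mathcal G=\big\{\mathbf x:\;|\rho(\mathbf x)^2-\ell^2|+|\lambda^2\Delta L(\mathbf x)+\ell^2|\le d^{-1/4}\big\}.$$

**Lemma 4.** *Uniformly in $\mathbf x\in\mathcal G$ and $b\in\mathbb R$,*

$$\mathbb EF\big(b+\Omega(\mathbf x,\boldsymbol\xi)\big)=F_\ell(b)\{1+O(d^{-1/4})\},$$

*and hence $a(\mathbf x,w)=a(w)\{1+O(d^{-1/4})\}$. For each $t_0$, $\mathbb P(\mathbf Y_k\in\mathcal G\text{ for all }k\le t_0d)\to1$.*

**Lemma 5.** *For large $d$, $\sup_w\|Q^r(w,\cdot)-\mu\|_{\rm TV}\le d^{-2}$. For each $\eta\in(0,1/2)$ there are $\gamma<1$ and $C$ such that, for large $d$ and all $w$ and $j$,*

$$\mathbb E_we^{\eta\bar U_j}\le\gamma^je^{\eta w}+Ce^{\eta^2\sigma^2}.\tag{4.8}$$

Lemma 4 controls relative errors. This matters because the clock is governed by events of very small probability per move.

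For a time scale $n_d$, write

$$h(w)=\frac1{n_d\,a(w)},\qquad H_k=E_k\,h(\bar U_k),$$

where the $E_k$ are i.i.d. standard exponential variables, independent of $\bar U$.

**Lemma 6.** *Suppose that $n_d/d\to\infty$, that $\mathbb E_\mu[1\wedge H_0]=O(1/d)$, and that for every $u>0$,*

$$\frac d{r^2}\,\mathbb E_\mu\Big[1-\exp\Big(-u\sum_{k<r^2}H_k\Big)\Big]\to\psi(u),\tag{4.9}$$

*where $\psi$ is the Laplace exponent of a subordinator. Then the finite-dimensional distributions of $(T_{\lfloor td\rfloor\vee r}-T_r)/n_d$ converge to those of this subordinator. Moreover, for each $\eta\in(0,1/2)$, with probability tending to one,*

$$T_r/n_d\le r^{2+2/\eta}\,h(W_0\vee\eta\sigma^2).\tag{4.10}$$

*Proof.* Given the jump chain, the variables $T_{k+1}-T_k$ are independent and geometric, with parameters $p_k=a(\mathbf Y_k,U_k)$. Represent them as $\lceil -E_k/\log(1-p_k)\rceil$, which differs from $E_k/p_k$ by at most $1+E_k$. The total error up to $k=t_0d$ is $O_{\mathbb P}(d)=o_{\mathbb P}(n_d)$.

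Let $\tilde U_k=U_k$ up to and including the first $k$ with $\mathbf Y_k\notin\mathcal G$, and let $\tilde U$ continue with kernel $Q$ afterwards. By Lemma 4, it suffices to study the partial sums of $E_kh(\tilde U_k)$. The same lemma shows that, given the past, $\tilde U_{k+1}$ has density $1+O(d^{-1/4})$ with respect to $Q(\tilde U_k,\cdot)$. So the conditional law of the next $r+r^2$ values has density $1+o(1)$, uniformly, with respect to that of the $Q$-chain.

Divide the indices into alternating gaps of length $r$ and blocks of length $r^2$, starting with a gap. Let $\Sigma$ be the sum over a block, and condition on the past at the start of the preceding gap. Lemma 5 and (4.9) give

$$\mathbb E[1-e^{-u\Sigma}\mid\text{past}]=\frac{r^2}d\{\psi(u)+o(1)\},$$

with a deterministic bound on the error. There are $(1+o(1))td/r^2$ blocks before index $td$. Successive conditioning therefore gives the required joint Laplace transforms for the block sums.

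In the same way, the sum $\Sigma'$ over any gap but the first satisfies $\mathbb E[1\wedge\Sigma']\le Cr/d$. Over all such gaps up to $t_0d$, these bounds add to $O(1/r)$. An incomplete block contributes $O(r^2/d)$. Both are negligible.

Finally, (4.8) and Markov's inequality show that

$$\max_{j<r}\tilde U_j\le (W_0\vee\eta\sigma^2)+(2/\eta)\log r$$

with probability $1-O(1/r)$. The function $\log h$ is increasing and $1$-Lipschitz, so Markov's inequality for the $r$ holding times gives (4.10). ∎

We shall use two standard facts. First, if a clock converges in finite-dimensional distributions to a strictly increasing subordinator, then its inverse converges weakly as a process, because the inverses are monotone and their limit is continuous. Second, composition of paths is continuous at continuous limits. Since $\mathbf X_n=\mathbf Y_{N_n}$, Theorem 3(1) then reduces Theorems 1 and 2 to statements about the clock.

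### 4.5. Proof of Theorem 1

Take $n_d=d/\alpha_d$. Under the stationary start, write $W_0=\sigma^2/2+\sigma\zeta$ with $\zeta\sim \mathrm N(0,1)$. By (2.1),

$$\log n_d-\sigma^2/2-\sigma\zeta=\sigma(z_d-\zeta)+\log\sigma+O(1).\tag{4.11}$$

**Freezing.** We have $F(u)\le e^u$ and $\mathbb Ee^{\Omega(\mathbf X_0,\boldsymbol\xi)+W^*}=1$. Hence

$$\mathbb P(T_1\le tn_d\mid W_0)\le tn_de^{-W_0}.$$

By (4.11), this tends to zero when $\zeta>z$. On that event the chain does not move on the scale $n_d$, which settles the case $z=-\infty$.

From now on let $z>-\infty$, so that $\sigma^2=O(\log d)$.

**The holding times.** Fix $\zeta\in\mathbb R$ and let $w=\sigma^2/2+\sigma\zeta$. The identity $F_\ell(b)=e^bF_\ell(-b)$ gives

$$e^wa(w)=\mathbb EF_\ell\big(\sigma(\zeta-\xi)\big)\to\Phi(\zeta).$$

Thus $-\log h(w)$ also equals the right side of (4.11). If $\zeta<z$, then eventually $\sigma(z_d-\zeta)\ge c\sqrt{\log d}$, as one sees by treating $\sigma^2\ge\log d$ and $\sigma^2<\log d$ separately. Consequently, for every fixed $p$,

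$$r^ph(w)\to0\quad\text{if }\zeta<z,\qquad\qquad h(w)\to\infty\quad\text{if }\zeta>z.\tag{4.12}$$

**The clock.** We have $h(w)\mu(w)=e^wg(w)/d$, so $\mathbb E_\mu H_0=1/d$. Split $\sum_{k<r^2}H_k$ as $\Sigma_1+\Sigma_2$, where $\Sigma_1$ contains the terms with $h(\bar U_k)\le r^{-4}$. Let $W\sim \mathrm N(\sigma^2/2,\sigma^2)$. By (4.12) and dominated convergence,

$$\frac d{r^2}\mathbb E_\mu\Sigma_1=\mathbb P\big(h(W)\le r^{-4}\big)\to\Phi(z),$$

$$\frac d{r^2}\mathbb E_\mu[1\wedge\Sigma_2]\le\mathbb E\big[1\wedge h(W)^{-1};\;h(W)>r^{-4}\big]\to0.$$

The Cauchy–Schwarz inequality also gives $(d/r^2)\,\mathbb E_\mu\Sigma_1^2\le2/r^2$. So (4.9) holds with $\psi(u)=\Phi(z)u$.

By (4.10), (4.12) and monotonicity of $h$, we have $T_r/n_d\to0$ in probability under the fresh start. The same holds on $\{\zeta<z\}$ under the stationary start. In these cases Lemma 6 gives $N_{\lfloor tn_d\rfloor}/d\to t/\Phi(z)$ in probability.

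Finally, $\chi=\mathbf 1\{\zeta<z\}$ is a function of $U_0$, so by Theorem 3 it is independent of $V$ in the limit. ∎

### 4.6. Proof of Theorem 2

Put $\hat w=\sigma\sqrt{\log(d/\sigma)}$. Then $n_d=1/g(\hat w)$ and $\frac12+\hat w/\sigma^2\to\theta$, with $\theta$ as in (2.2). Define $\hat\mu(y)=d\times\mu(\hat w+y)$. We have

$$e^wg(w)^2=(2\pi\sigma^2)^{-1}e^{-w^2/\sigma^2-\sigma^2/4}.$$

Lemma 1(3) and (2.1) therefore give, for each $y$,

$$h(\hat w+y)\to\frac{e^{\theta y}}{c_\ell(\theta)},\qquad\hat\mu(y)\to c_*e^{-\beta\theta y},\qquad c_*:=\frac{c_\ell(\theta)e^{\ell^2/8}}{4\sqrt\pi}.\tag{4.13}$$

Here we used $\beta\theta=2\theta-1$. The convergence is locally uniform, since $\log h$ is convex and $\log\mu$ is concave.

The product $h\mu$ is proportional to $e^wg(w)$, so it is also log-concave. Using log-concavity of $\mu$ for $y\ge1$ and of $h\mu$ for $y\le-1$, we obtain from (4.13) that

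$$\hat\mu(y)\{1\wedge h(\hat w+y)\}\le Ce^{-c|y|}.\tag{4.14}$$

In particular, $\mathbb E_\mu[1\wedge H_0]=O(1/d)$.

**A visit to level $\hat w$ lasts boundedly many moves.** Fix $\eta\in(0,\theta-\frac12)$, so that $\hat w-\eta\sigma^2\ge c\log d$. The function $h$ is increasing, $h(\hat w)$ is bounded, and $(\log h)'=\vartheta_\ell\ge1/2$ on $[0,\infty)$. Hence, for all $w$,

$$1\wedge h(w)\le Ce^{-\eta\hat w}(1+e^{\eta w}).$$

Under the fresh start, $W_0\le\eta\sigma^2$ with probability tending to one. This bound and (4.10) thus show that $T_r/n_d\to0$ in probability. Combined with (4.8), it also gives, for fixed $y$ and $j_0$,

$$\sum_{j_0<j\le r^2}\mathbb E_{\hat w+y}[1\wedge H_j]\le C\gamma^{j_0}e^{\eta y}+o(1).$$

By Lemma 1(3), under $\mathbb P_{\hat w+y}$ the vector $(\bar U_j-\hat w)_{j\le j_0}$ converges in law to $(y+S_j)_{j\le j_0}$. It follows that, whenever $n\to\infty$ with $n\le r^2$,

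$$\Big(H_0,\;\sum_{j=1}^nH_j\Big)\to\frac{e^{\theta y}}{c_\ell(\theta)}\,(E_0,R)\quad\text{in law}.\tag{4.15}$$

**The Laplace exponent.** We use the telescoping identity

$$1-e^{-u\sum_{k<r^2}H_k}=\sum_{k<r^2}(1-e^{-uH_k})\,e^{-u\sum_{k<j<r^2}H_j}.$$

By stationarity, the left side of (4.9) equals $r^{-2}\sum_{n<r^2}I_n$, where

$$I_n=\int\hat\mu(y)\,\mathbb E_{\hat w+y}\Big[(1-e^{-uH_0})\,e^{-u\sum_{j=1}^nH_j}\Big]\,dy.$$

By (4.14), the $I_n$ are uniformly bounded. By (4.13)–(4.15) and dominated convergence, they have the same limit along every sequence $n\to\infty$ with $n\le r^2$. Their average therefore converges to this limit, which is

$$\psi(u)=c_*\int e^{-\beta\theta y}\;\mathbb E\Big[e^{-ue^{\theta y}R/c_\ell(\theta)}-e^{-ue^{\theta y}(E_0+R)/c_\ell(\theta)}\Big]\,dy.$$

Substitute $x=e^{\theta y}$ and use

$$\int_0^\infty x^{-\beta-1}(e^{-px}-e^{-qx})\,dx=\frac{\Gamma(1-\beta)}\beta\,(q^\beta-p^\beta).$$

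Since $\beta\theta=2/\sqrt\kappa$, the result is $\psi(u)=\Psi u^\beta$. The subordinator with this exponent has inverse $\mathcal E_t/\Psi$. Lemma 6 and Theorem 3(1) complete the proof. ∎

## 5. Discussion

The diffusion limit of [21] combines two statements: the accepted moves follow a Langevin diffusion, and they arrive at a constant rate. For Gaussian noise, the first holds as long as $\sigma^2=o(d)$, while the second fails at $\sigma^2=4\log d$. Beyond that level, the formula (2.1) for the acceptance rate describes neither a typical stationary run nor a freshly started one. Tuning rules derived from it then no longer apply. The recommendation $\sigma^2\approx3.283$ of [21] is unaffected, since it lies below the threshold for large $d$.

Our results have two limitations. First, for the fresh start we have not identified the clock when $\sigma^2/\log d\to\infty$, or in the boundary case where $\sigma^2/\log d\to4$ and $z_d\to-\infty$. Theorem 3 does cover the accepted moves in these cases.

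Second, the noise is assumed to be exactly Gaussian and independent of the position. The proofs use its density at distances of order $\sigma$ standard deviations from the mean. A central limit theorem for a likelihood estimator is therefore not enough to transfer the results, and the constant $4$ should be expected to depend on the large deviations of the estimator.

## Appendix: Proofs of technical lemmas

### A.1. Proof of Lemma 1

The function $F_l$ is nondecreasing, and it is log-concave because convolution preserves log-concavity. Tilting $\mathrm N(-l^2/2,l^2)$ by the exponential function reflects it about zero. Together with $F(u)=e^uF(-u)$, this gives $F_l(b)=e^bF_l(-b)$. Hence $F_l\le F$ and $0\le(\log F_l)'\le1$.

1. For $w<w'$, the ratio $F_l(y-w')/F_l(y-w)$ is nondecreasing in $y$ and lies in $[e^{w-w'},1]$. This gives the monotonicity of $w+b$ and the total variation bound. The densities (4.1) form an exponential family with parameter $-w/\sigma^2$, which gives the monotonicity of $b$. The reflection property holds because $e^{-b/2}F_l(b)$ is even.

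2. Differentiate $a_l(w)=\int g(w+b)F_l(b)\,db=\int g(y)F_l(y-w)\,dy$ in both forms to get
$$\vartheta_l=\tfrac12+M_l/\sigma^2=\mathbb E_w(\log F_l)'(b)\in[0,1].$$
The exponential family structure gives $M_l'-1=-v_l/\sigma^2$. The density of $y=w+b$ has logarithmic derivative $-y/\sigma^2-s(y)$, where $s(y)=\frac12-(\log F_l)'(y-w)$ is nondecreasing and $|s|\le1/2$. Integration by parts yields
$$1=v_l/\sigma^2+\operatorname{Cov}(y,s(y)),\qquad0\le\operatorname{Cov}(y,s(y))\le\sqrt{v_l}/2.$$
For $\sigma^2\ge2$ this forces $1\le v_l\le\sigma^2$.

3. Since $F_l\le F$, dominated convergence applies in (4.1). The limiting density is proportional to $e^{-\theta b}F_l(b)$, and
$$\int e^{-\theta b}F_l(b)\,db=\frac{\mathbb Ee^{\theta(l\xi-l^2/2)}}{\theta(1-\theta)}=c_l(\theta).$$
Its moment generating function is thus $c_l(\theta-x)/c_l(\theta)$, which is that of (2.3). ∎

### A.2. Proof of Lemma 2

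We compare two Langevin diffusions driven by the same Brownian motion, a device used for example in [14]. The logarithmic gradient of (4.3) is $-\mathbf z+\mathbf p(\mathbf z)$, where

$$\mathbf p(\mathbf z)=\vartheta_0\big(w-\Omega(\mathbf x,\mathbf z)\big)\,\lambda\nabla L(\mathbf x+\lambda\mathbf z).$$

This function is locally Lipschitz and satisfies $|\mathbf p(\mathbf z)|\le\rho+K\lambda^2|\mathbf z|$. The density (4.3) has all moments, because $a_0\le1$. The equation

$$d\mathbf Z_t=\{-\mathbf Z_t+\mathbf p(\mathbf Z_t)\}\,dt+\sqrt2\,d\mathbf B_t$$

therefore has a stationary solution on $\mathbb R$ with marginal (4.3). For this solution,

$$\mathbf Z_0=\boldsymbol\xi+\int_{-\infty}^0e^t\,\mathbf p(\mathbf Z_t)\,dt,\qquad\boldsymbol\xi:=\sqrt2\int_{-\infty}^0e^t\,d\mathbf B_t\sim \mathrm N(\mathbf 0,\mathbf I_d).$$

Take $\mathbf Z=\mathbf Z_0$. By Minkowski's inequality, for every fixed vector $\mathbf c$,

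$$\|\mathbf Z-\boldsymbol\xi-\mathbf c\|_q\le\|\mathbf p(\mathbf Z)-\mathbf c\|_q.$$

The choice $\mathbf c=\mathbf 0$ gives the first bound, once $K\lambda^2\le1/2$. The second follows from

$$|\Omega(\mathbf x,\mathbf Z)|\le|\lambda\nabla L(\mathbf x)\cdot\boldsymbol\xi|+\rho|\mathbf Z-\boldsymbol\xi|+\tfrac12K\lambda^2|\mathbf Z|^2.$$

For the third, take $\mathbf c=\vartheta_0(w)\lambda\nabla L(\mathbf x)$ and note that, by Lemma 1(2),

$$|\mathbf p(\mathbf Z)-\mathbf c|\le\rho\,|\Omega(\mathbf x,\mathbf Z)|/\sigma^2+K\lambda^2|\mathbf Z|.$$

For the last, Taylor expansion gives $\mathbb E\,\Omega(\mathbf x,\boldsymbol\xi)=\frac12\lambda^2\Delta L(\mathbf x)+O(d^{-1/2})$ and

$$\big|\Omega(\mathbf x,\mathbf Z)-\Omega(\mathbf x,\boldsymbol\xi)-\lambda\nabla L(\mathbf x)\cdot(\mathbf Z-\boldsymbol\xi)\big|\le K\lambda^2(|\mathbf Z|+|\boldsymbol\xi|)\,|\mathbf Z-\boldsymbol\xi|.$$

Take expectations and apply the first and third bounds. ∎

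### A.3. Proof of Lemma 3

For $w\ge0$ we have $|w+b|=w+b+2(w+b)^-$. By Lemma 1, $\mathbb E_wb\le0$ and $\mathbb E_w(w+b)^-\le\mathbb E_0b^-\le C$. By reflection, for every $w$,

$$\mathbb E_w|w+b|\le|w|-|M_0(w)-w|+C.$$

Apply this at $U_k-\Omega_k$ and sum over $k$. Since $\mathbb E|\Omega_k|\le C$ and $\mathbb E|U_0|=O(d)$,

$$\sum_{k\le t_0d}\mathbb E\big|M_0(U_k-\Omega_k)-(U_k-\Omega_k)\big|\le Cd.$$

Fix $\varepsilon\in(0,1/4)$. For large $d$, parts 1 and 3 of Lemma 1 give $|M_0(w)-w|\ge1/(2\varepsilon)$ whenever $|w|\ge(\frac12-\varepsilon)\sigma^2$. The expected number of $k\le t_0d$ with $U_k-\Omega_k$ in this region is therefore at most $C\varepsilon d$. In this region $v_0\le\sigma^2$, and outside it $v_0\le C_\varepsilon$. The sum in the lemma is thus at most $C\varepsilon\sigma^2d+C_\varepsilon d$. The result follows because $\sigma\to\infty$ and $\varepsilon$ is arbitrary. ∎

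### A.4. Proof of Lemma 4

Let $\mathbf x\in\mathcal G$ and $\Omega=\Omega(\mathbf x,\boldsymbol\xi)$, and put

$$\Omega'=\ell\,\boldsymbol\xi\cdot\frac{\nabla L(\mathbf x)}{|\nabla L(\mathbf x)|}-\frac{\ell^2}2\sim \mathrm N(-\ell^2/2,\ell^2).$$

A second-order expansion gives $\|\Omega-\Omega'\|_2\le Cd^{-1/4}$. The bound $\Omega\le\lambda\nabla L(\mathbf x)\cdot\boldsymbol\xi+\frac12K\lambda^2|\boldsymbol\xi|^2$ gives $\mathbb Ee^{2\Omega}\le C$. Since $F'(b+u)\le F(b)(1\vee e^u)$,

$$|F(b+\Omega)-F(b+\Omega')|\le F(b)\,|\Omega-\Omega'|\,(1+e^\Omega+e^{\Omega'}).$$

The first claim follows from the Cauchy–Schwarz inequality and $F_\ell(b)\ge F(b)\,\mathbb P(\Omega'>0)$.

For the second claim, $A'(X)^2$ is sub-exponential and $A''$ is bounded, so Bernstein's inequality gives $\pi^{(d)}(\mathcal G^c)\le Ce^{-c\sqrt d}$. The measure $\nu$ with density $\pi^{(d)}(\mathbf x)e^wg(w)a(\mathbf x,w)$ is invariant for the jump chain, and $\nu(\mathcal G^c\times\mathbb R)\le\pi^{(d)}(\mathcal G^c)$.

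Under either start, the set $\mathcal G\times[-\sigma^2,\sigma^2]$ has probability tending to one. On this set,

$$a(\mathbf x,w)\ge\tfrac12e^{-\sigma^2}a(0)\ge e^{-C\sigma^2}$$

by Lemma 1. So the initial law, restricted to this set, has density at most $e^{C\sigma^2}$ with respect to $\nu$. A union bound shows that the probability of visiting $\mathcal G^c$ by step $t_0d$ is at most $o(1)+Cd\,e^{C\sigma^2-c\sqrt d}$, which tends to zero. ∎

### A.5. Proof of Lemma 5

Couple two $Q$-chains monotonically, as Lemma 1(1) allows. From states $w$ and $w'$, their expected distance after one step is $|M_\ell(w)-M_\ell(w')|$. By Lemma 1(2), this is at most $\sigma^2\wedge(1-\sigma^{-2})|w-w'|$. Using the total variation bound for the last step, we get

$$\|Q^r(w,\cdot)-\mu\|_{\rm TV}\le\sigma^2(1-\sigma^{-2})^{r-2}\le d^{-2}$$

for large $d$.

For (4.8), Lemma 1(3) at $w=\eta\sigma^2$ gives

$$\mathbb E_we^{\eta b}\to\frac{c_\ell(1/2)}{c_\ell(1/2+\eta)}<1.$$

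Choose $\gamma$ strictly between this limit and $1$. By Lemma 1(1), $\mathbb E_we^{\eta\bar U_1}$ is at most $\gamma e^{\eta w}$ for $w\ge\eta\sigma^2$, and at most $e^{\eta^2\sigma^2}$ for $w\le\eta\sigma^2$. Iterating gives (4.8). ∎
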